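# Optimal layer placement for residual networks: time-scale limits and the sharp depth law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically in $K$, how $K$ layers of an $H^1$-regularized residual network must be placed to minimize the trained objective. The limit is in general not a neural ODE. It is a dynamic equation on a closed set $S$, in which ODE blocks and layers of positive length coexist. Their arrangement is governed by the sign of the product $\rho$ of the state and adjoint velocities. Without uniqueness or second-order assumptions, we prove that the excess objective at depth $K$ is $(\int_S\sqrt\rho\,dt)^2/(2K)+o(1/K)$, and we identify the optimal layer density. We then assess goal-oriented layer insertion. When the neural ODE is the unique optimum and $\rho>0$, convergent maximum-indicator refinement is optimal up to the sharp factor $9/8$. For an open set of tanh problems, however, every insertion increases the trained objective. Finally, we exhibit an open set of problems whose optimal architectures contain an infinite cascade of layers, a Fuller phenomenon in depth.

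## 1. Introduction

A residual network can be read as an Euler scheme for a neural differential equation, and its training as an optimal control problem [2, 4, 7]. Hintermüller, Hinze and Korolev [9] use this correspondence to build networks layer by layer. On a grid $\tau=\{0=t_0<\dots<t_K=T\}$ with steps $h_k=t_k-t_{k-1}$, their training problem is

$$
\begin{aligned}
&\min\ l(x^K)+\frac\lambda2\int_0^T\big(\|\theta\|^2+\|\dot\theta\|^2\big)\,dt\quad\text{over continuous, piecewise affine }\theta,\\
&\text{subject to:}\quad x^k=x^{k-1}+h_kF\big(x^{k-1},\theta(t_{k-1/2})\big),\qquad x^0=x_{\rm in}.
\end{aligned}\tag{1}
$$

Let $V(\tau)$ be its value. A dual-weighted residual indicator selects new nodes so as to bring $V(\tau)$ close to the value of the neural ODE problem, which serves as the ideal network. The underlying aim is to find the best network topology. We address this aim directly and study

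$$
V_K:=\min\{V(\tau):\tau\text{ has at most }K\text{ intervals}\},\qquad V_\infty:=\lim_{K\to\infty}V_K .
$$

Optimal grids accumulate at closed sets $S\subset[0,T]$. Intervals contained in $S$ are ODE blocks, and gaps of $S$ are residual layers whose length does not shrink. With the state $x$ and the adjoint $p$, put

$$
\rho:=-\big(p,\,D_1F(x,\theta)F(x,\theta)\big).\tag{2}
$$

On an ODE block, $\rho=(\dot x,\dot p)$. We prove that nodes can accumulate only where $\rho\ge0$ (Theorem 1). Our main result (Theorem 2) is the depth law

$$
\lim_{K\to\infty}K\,(V_K-V_\infty)=\frac12\min\Big(\int_S\sqrt{\rho}\,dt\Big)^2,\tag{3}
$$

where the minimum runs over the solutions of the limit problem. If the constant is positive, the optimal layers have asymptotic density proportional to $\mathbf 1_S\sqrt\rho$. If it is zero, then $V_K-V_\infty=O(K^{-2})$.

To leading order, the indicator of [9] is $h_k^2|\rho|$, so it discards the sign of $\rho$. We show that it can be nearly optimal (Theorem 3), and that it can also converge to the worst of all architectures (Theorem 4). Optimal architectures need not even consist of finitely many pieces (Theorem 5).

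To our knowledge, the limit of $V_K$ has not been characterized before. Thorpe and van Gennip [13] prove that optimal networks with *uniform* steps and an $H^1$-type penalty converge to a neural ODE. Trainable steps are studied in [1, 2]. In a related unregularized model, Benning et al. [2] observe that steps constrained to a simplex become very sparse; Proposition 5 gives a mechanism for such sparsity. Error-driven refinement for neural ODEs is also treated in [5, 11].

The closest analytical work is that of Karlsson, Larsson, Sandberg, Szepessy and Tempone [10]. They identify $(\dot x,\dot p)/2$ as the error density of the symplectic Euler method in optimal control, assuming a smooth value function. Following [12], they relate the cost of adaptive stepping to the $L^{1/2}$ quasi-norm of its modulus. The density and square-root equidistribution are thus known for approximating a *given* continuous problem. Here the grid minimizes the objective itself, the limit problem is an unknown, and the lower bound must cover all grids. We borrow the language of time scales from Hilger [8]. Our variations of a node are akin to those used for free sampling times in [3].

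The paper is organized as follows. Section 2 introduces neural ODEs on time scales, and Section 3 the limit problem. Stationarity conditions for the architecture are derived in Section 4. The depth law is proved in Section 5 and applied to the adaptive algorithm in Section 6. Section 7 analyzes two families of tanh networks, and Section 8 concludes.

## 2. Neural ODEs on time scales

Let $T,\lambda>0$. We assume throughout that $F\in C^2(\mathbb R^N\times\mathbb R^n;\mathbb R^N)$ satisfies $\|F(x,\theta)\|\le c(\theta)(1+\|x\|)$ with $c$ locally bounded, and that $l\in C^2(\mathbb R^N)$ is bounded below. This includes cross-entropy and squared losses, and the batched field of [9],

$$
F(x,\theta)=\big(\tanh(Wx^i+b)\big)_{i=1}^m,\qquad x^i\in\mathbb R^d,\quad\theta=(W,b).\tag{4}
$$

An *architecture* is a closed set $S\subset[0,T]$ containing $0$ and $T$. Its *gaps*, or *layers*, are the components of $[0,T]\setminus S$. The set $\mathcal S$ of architectures is compact in the Hausdorff metric. So is the subset $\mathcal S_K$ of architectures with at most $K+1$ points.

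Given $S$, we put

$$
\pi_-(t)=\max(S\cap[0,t]),\quad \pi_+(t)=\min(S\cap[t,T]),\quad u_\pm=u\circ\pi_\pm,\quad \bar u=\tfrac12(u_-+u_+).
$$

Let $\mathcal U_S$ consist of all $\theta\in H^1(0,T;\mathbb R^n)$ that are affine on each gap. We call $(S,\theta)$ *admissible* if $\theta\in\mathcal U_S$. The interpolant $\mathcal I_S\theta\in\mathcal U_S$ agrees with $\theta$ on $S$. Interpolation increases none of $\|\theta\|_\infty$, $\|\dot\theta\|_\infty$ and $\|\dot\theta\|_{L^2}$.

The state, adjoint and control pullback of an admissible pair are defined by

$$
\begin{aligned}
\dot x&=F(x_-,\bar\theta),& x(0)&=x_{\rm in},\\
-\dot p&=D_1F(x_-,\bar\theta)^*p_+,& p(T)&=l'(x(T)),\\
q&=D_2F(x_-,\bar\theta)^*p_+ .
\end{aligned}\tag{5}
$$

Since $\pi_-(t)\le t\le\pi_+(t)$, Picard iteration and Grönwall's inequality give unique Lipschitz solutions. Their $W^{1,\infty}$ norms are bounded in terms of $\|\theta\|_\infty$, uniformly in $S$. Formula (2) defines the *density* $\rho$ on all of $[0,T]$. It is Lipschitz if $\theta$ is. For finite $S$, the state equation is the recursion in (1), and for $S=[0,T]$ it is the neural ODE.

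Constants $C$ and $O(\cdot)$ may depend on the data and on the stated bounds for the controls. They never depend on the architecture.

**Proposition 1.** *Let $(S,\theta)$ and $(\tilde S,\tilde\theta)$ be admissible, with $\|\theta\|_\infty,\|\tilde\theta\|_\infty\le L$. Suppose that $s\in S$ and $S\cap[s,T]=\tilde S\cap[s,T]$. With $\delta=\|\tilde x(s)-x(s)\|+\sup_{[s,T]}\|\tilde\theta-\theta\|$, we have*

$$
l(\tilde x(T))-l(x(T))=\big(p(s),\tilde x(s)-x(s)\big)+\int_s^T(q,\tilde\theta-\theta)\,dt+O(\delta^2).\tag{6}
$$

**Proof.** Put $\xi=\tilde x-x$ and $\varphi=\tilde\theta-\theta$. On $[s,T]$, Grönwall's inequality gives $\xi=O(\delta)$, and hence

$$\dot\xi=D_1F(x_-,\bar\theta)\xi_-+D_2F(x_-,\bar\theta)\bar\varphi+O(\delta^2).$$

The functions $\frac d{dt}(p,\xi)$ and $(p_+,\dot\xi)+(\dot p,\xi_-)$ agree almost everywhere on $S$ and have the same integral over every gap. Therefore

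$$(p(T),\xi(T))-(p(s),\xi(s))=\int_s^T(q,\bar\varphi)\,dt+O(\delta^2).$$

On a gap, $q$ is constant and $\varphi$ is affine, so $\bar\varphi$ may be replaced by $\varphi$. A Taylor expansion of $l$ completes the proof. $\square$

## 3. Optimal control with free layers

For admissible pairs we set

$$
\mathcal J(S,\theta)=l(x(T))+\frac\lambda2\|\theta\|_{H^1}^2,\qquad V(S)=\inf_{\theta\in\mathcal U_S}\mathcal J(S,\theta).
$$

An *optimal pair* minimizes $\mathcal J$ in both arguments. The next result identifies this problem as the infinite-depth limit.

**Proposition 2.**

1. *Suppose that $S_j\to S$ and that $\theta_j\in\mathcal U_{S_j}$ converges weakly in $H^1$ to $\theta$. Then $\theta\in\mathcal U_S$ and $\pi_{j,\pm}\to\pi_\pm$ almost everywhere. The states, adjoints and densities converge uniformly, and $\mathcal J(S,\theta)\le\liminf\mathcal J(S_j,\theta_j)$.*
2. *Each $V(S)$ is attained, and $V$ is continuous on $\mathcal S$.*
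3. *Each $V_K$ is attained, and $V_\infty=\min_{\mathcal S}V$. Every sequence with $\mathcal J(S_j,\theta_j)\to V_\infty$ has a subsequence converging, as in 1, to an optimal pair.*

**Proof.** Hausdorff convergence gives $\pi_{j,\pm}(t)\to\pi_\pm(t)$ if $t$ lies in a gap of $S$, or if $S$ accumulates at $t$ from both sides. Only countably many points remain. Since $\theta_j\to\theta$ uniformly, $\theta$ is affine on the gaps of $S$.

The states and adjoints are bounded and equi-Lipschitz. By dominated convergence, their uniform limit points solve the integral form of (5). Uniqueness gives convergence of the whole sequence. Weak lower semicontinuity of the norm completes the first claim.

Since $l$ is bounded below and $\mathcal J(S,0)\le C$, the direct method gives a minimizer for each $S$, bounded in $H^1$ uniformly in $S$. The first claim then shows that $V$ is lower semicontinuous.

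Conversely, let $S_j\to S$, $\theta\in\mathcal U_S$ and $\theta_j=\mathcal I_{S_j}\theta$. Then $\theta_j(t)\to\theta(t)$ wherever $\pi_{j,\pm}(t)\to\pi_\pm(t)$, and $\|\dot\theta_j\|_{L^2}\le\|\dot\theta\|_{L^2}$. Thus $\theta_j\rightharpoonup\theta$ and $\mathcal J(S_j,\theta_j)\to\mathcal J(S,\theta)$, so $V$ is continuous. The last claim follows from compactness and the density of the finite sets in $\mathcal S$. $\square$

## 4. Stationarity conditions

We first vary the control and then the architecture. By (6), a stationary control on a fixed $S$ satisfies

$$
\lambda\langle\theta,\varphi\rangle_{H^1}+\int_0^T(q,\varphi)\,dt=0\qquad\text{for all }\varphi\in\mathcal U_S.\tag{7}
$$

**Proposition 3.** *If $u\in\mathcal U_S$ and $\langle u,\varphi\rangle_{H^1}=\int_0^T(g,\varphi)\,dt$ for all $\varphi\in\mathcal U_S$, then $\|u\|_{W^{1,\infty}}\le C_T\|g\|_\infty$. In particular, the minimizers of $\mathcal J(S,\cdot)$ are bounded in $W^{1,\infty}$ uniformly in $S$.*

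**Proof.** Testing with $u$ gives $\|u\|_{H^1}\le\|g\|_{L^2}$. Put $B=\|g-u\|_{L^1}$ and $E=\{\|\dot u\|>B\}$. The function $\varphi(t)=\int_0^t\mathbf 1_E\dot u\,ds$ belongs to $\mathcal U_S$, so

$$
\int_E\|\dot u\|^2\,dt=\int_0^T(g-u,\varphi)\,dt\le B\int_E\|\dot u\|\,dt .
$$

Hence $E$ is a null set. $\square$

On a finite grid, let $v_k$ be the slope of $\theta$ on $(t_{k-1},t_k)$, and put $v_0=0$, $h_0=0$. Testing (7) with hat functions also gives

$$
\|v_k-v_{k-1}\|\le C(h_{k-1}+h_k).\tag{8}
$$

We next replace an arbitrary part of an architecture by a single layer. For $\alpha<\beta$ in $S$ and $h=\beta-\alpha$, define

$$
\Delta=\int_\alpha^\beta(\pi_--\alpha)\,dt=\int_\alpha^\beta(\beta-\pi_+)\,dt=\frac12\Big(h^2-\sum_{\text{gaps }G\subset(\alpha,\beta)}|G|^2\Big).
$$

We have $\Delta>0$ exactly when $(\alpha,\beta)$ meets $S$. Since $\Delta$ may be much smaller than $h^3$, we need a remainder proportional to $\Delta$.

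**Proposition 4 (Merging).** *Let $(S,\theta)$ be admissible with $\|\theta\|_{W^{1,\infty}}\le L$. Put $\tilde S=S\setminus(\alpha,\beta)$ and $\tilde\theta=\mathcal I_{\tilde S}\theta$. Then*

$$
\mathcal J(\tilde S,\tilde\theta)-\mathcal J(S,\theta)-\Delta\rho(\alpha)\le Ch\Delta.\tag{9}
$$

*If finitely many disjoint intervals $(\alpha_j,\beta_j)$ with endpoints in $S$ are removed, then*

$$
\mathcal J(\tilde S,\tilde\theta)-\mathcal J(S,\theta)-\sum_j\Delta_j\rho(\alpha_j)\le C\sum_jh_j^3.\tag{10}
$$

*If $\tilde\theta=\theta$, both bounds hold for the absolute value of the left-hand side. In all cases, $\rho$ may be the density of either pair.*

**Proof.** Put $e=\theta-\tilde\theta$ and $\theta_c=\frac12(\theta(\alpha)+\theta(\beta))$. Integrals and norms refer to $(\alpha,\beta)$. We have $x(\beta)-\tilde x(\beta)=A_1+A_2$, where

$$
A_1=\int\big[F(x_-,\bar\theta)-F(x(\alpha),\bar\theta)\big]dt,\qquad
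A_2=\int\big[F(x(\alpha),\bar\theta)-F(x(\alpha),\theta_c)\big]dt .
$$

Since $x_--x(\alpha)=(\pi_--\alpha)\big[F(x(\alpha),\theta(\alpha))+O(h)\big]$, we get

$$A_1=\Delta\big[(D_1F\,F)(x(\alpha),\theta(\alpha))+O(h)\big].$$

Furthermore, $\|\bar\theta-\theta_c\|\le\frac12\|\dot\theta\|_\infty[(\pi_--\alpha)+(\beta-\pi_+)]$. The bracket is at most $h$ and has integral $2\Delta$. As $\int(\bar\theta-\theta_c)=\int e$, it follows that

$$A_2=D_2F(x(\alpha),\theta_c)\int e\,dt+O(\|\dot\theta\|_\infty^2h\Delta).$$

We apply (6) at $s=\beta$ and use that $\dot e$ has mean zero. This gives

$$
\begin{aligned}
\mathcal J(\tilde S,\tilde\theta)-\mathcal J(S,\theta)={}&-(p(\beta),A_1)-\frac\lambda2\|\dot e\|_{L^2}^2\\
&-\int\Big(D_2F(x(\alpha),\theta_c)^*p(\beta)+\frac\lambda2(\theta+\tilde\theta),\,e\Big)dt\\
&+O\big(\|\dot\theta\|_\infty^2h\Delta+\|A_1+A_2\|^2\big).
\end{aligned}\tag{11}
$$

The right-hand side equals $\Delta\rho(\alpha)-\frac\lambda2\|\dot e\|_{L^2}^2+O(h\Delta+\|e\|_{L^1})$. The function $\|e\|$ is convex on each gap, and $e(\alpha)=e(\beta)=0$. Hence

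$$
\|e\|_{L^1}\le\frac12\int(\|e_-\|+\|e_+\|)\,dt\le\frac{\|\dot e\|_{L^2}}2\int\big(\sqrt{\pi_--\alpha}+\sqrt{\beta-\pi_+}\big)dt\le\sqrt{h\Delta}\,\|\dot e\|_{L^2}.\tag{12}
$$

Young's inequality yields (9). For $e=0$ the estimate is two-sided.

On $(\alpha,\beta)$, the velocities of the two states differ by $O(h)$, and so do the coefficients of the two adjoint equations. Both adjoints vary by $O(h)$ there. Grönwall's inequality thus gives $\|\tilde x-x\|_\infty+\|\tilde p-p\|_\infty\le Ch^2$ on $[0,T]$. Outside $(\alpha,\beta)$, the density therefore changes by $O(h^2)$.

To obtain (10), we remove the intervals one at a time. The changes of the density contribute at most $C(\sum h_j^2)^2\le CT\sum h_j^3$. $\square$

**Theorem 1 (Sign rule).** *Let $(S,\theta)$ be an optimal pair and let $\alpha<\beta$ belong to $S$. Then*

$$
\rho(\alpha)\le C_0(\beta-\alpha)\ \text{ if }(\alpha,\beta)\text{ is a gap},\qquad
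\rho(\alpha)\ge-C_0(\beta-\alpha)\ \text{ otherwise}.\tag{13}
$$

*Consequently:*

1. *Every accumulation point $t$ of $S$ satisfies $\rho(t)\ge0$. If $\rho(t)>0$, then $t$ lies in an interval of positive length contained in $S$.*
2. *Layers can accumulate only at zeros of $\rho$.*
3. *If some minimizer of the neural ODE problem has negative density at some time, then $V_K<V([0,T])$ for all large $K$.*

**Proof.** For a gap, apply the two-sided form of (9) to the competitor $(S\cup(\alpha,\beta),\theta)$. Otherwise, apply (9) to $(S,\theta)$ and divide by $\Delta>0$. This proves (13).

Every neighborhood of an accumulation point $t$ contains three points of $S$, so $\rho(t)\ge0$. If infinitely many gaps accumulate at $t$, their lengths tend to zero, and $\rho(t)\le0$. Thus, near a point with $\rho(t)>0$, the set $S$ is a finite union of points and intervals. This proves the first two claims.

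Under the hypothesis of the third claim, the first shows that $[0,T]$ is not an optimal architecture. Hence $V_\infty<V([0,T])$. $\square$

The restriction imposed by a negative density already holds at finite depth, and it does not require global optimality.

**Proposition 5.** *Let $(\tau,\theta)$ be a local minimizer of (1) with respect to the interior nodes and the nodal values, with $\|\theta\|_{H^1}\le L$. Then $\rho(t_{k-1})\ge-C(h_k+h_{k+1})$ for $1\le k<K$. Hence an interval on which $\rho\le-\delta<0$ contains at most $2+2CT/\delta$ nodes, whatever the depth.*

**Proof.** Put $\alpha=t_{k-1}$, $\beta=t_{k+1}$, $h=\beta-\alpha$, $v=(\theta(\beta)-\theta(\alpha))/h$ and $u=(v_k-v_{k+1})/h$. By Proposition 3 and (8), $v$ and $u$ are bounded. Place the middle node at $\alpha+s$ and give it the value $\theta(\alpha)+sv+s(h-s)u$. The choice $s=h_k$ recovers $(\tau,\theta)$.

The two midpoint controls $\theta_1(s),\theta_2(s)$ have first derivative $v/2+O(h)$ and second derivative $-u$. The states after the two layers are

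$$Y=x(\alpha)+sF(x(\alpha),\theta_1),\qquad X=Y+(h-s)F(Y,\theta_2).$$

With $F$ and its derivatives evaluated at $(x(\alpha),\theta(\alpha))$, differentiation in $s$ gives

$$
Y'=F+O(h),\quad Y''=D_2Fv+O(h),\quad X'=O(h),\quad X''=-2D_1F\,F+O(h).
$$

Writing $z=s(h-s)u$, the $s$-dependent part of $\|\theta\|_{H^1}^2$ is

$$h\Big[s(h-s)\|u\|^2+\big(\theta(\alpha)+\tfrac{s+h}3v,z\big)+\tfrac13\|z\|^2\Big].$$

Its second derivative is $O(h)$. By (6), the second derivative of the objective at $s=h_k$ is therefore $2\rho(\alpha)+O(h)$, and it must be nonnegative. $\square$

Section 7 requires one further condition, valid at the end of a layer of any length.

**Proposition 6 (Junction condition).** *Let $(\alpha,\beta)$ be a gap of an optimal pair. With $h$ and $\theta_c$ as above, put*

$$g=D_2F(x(\alpha),\theta_c)^*p(\beta)+\tfrac\lambda3\big(\theta(\alpha)+2\theta(\beta)\big).$$

*Then*

$$
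\Big(p(\beta),\,F(x(\beta),\theta(\beta))-F(x(\alpha),\theta_c)-D_2F(x(\alpha),\theta_c)(\theta(\beta)-\theta_c)\Big)\ge\frac{h^2\|g\|^2}{8\lambda}.\tag{14}
$$

**Proof.** Let $v$ be the slope of $\theta$ on the gap, and let $\zeta\in\mathbb R^n$. Add $[\beta-\delta,\beta]$ to $S$. Give the control the value $\theta(\beta)-\delta\zeta$ at $\beta-\delta$, and make it affine on both parts of the former gap. At $\delta=0$, the derivative of the new state at $\beta$ is

$$F(x(\beta),\theta(\beta))-F(x(\alpha),\theta_c)-\tfrac h2D_2F(x(\alpha),\theta_c)\zeta .$$

An affine piece of length $h$ with end values $z_0,z_1$ has squared $H^1$ norm

$$\tfrac h3\big(\|z_0\|^2+(z_0,z_1)+\|z_1\|^2\big)+\|z_1-z_0\|^2/h.$$

Thus the derivative of the regularizer is

$$\tfrac\lambda2\Big[\|\zeta-v\|^2-\tfrac h3\big(\theta(\alpha)+2\theta(\beta),\zeta-v\big)\Big].$$

By (6), the derivative of $\mathcal J$ is the left-hand side of (14) plus $\frac\lambda2\|\zeta-v\|^2-\frac h2(g,\zeta-v)$. This derivative is nonnegative, and the choice $\zeta=v+hg/(2\lambda)$ gives the claim. $\square$

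## 5. The optimal depth law

An architecture has only countably many isolated points. By Theorem 1, every optimal pair therefore has a well-defined mass

$$M(S,\theta)=\int_S\sqrt\rho\,dt .$$

**Theorem 2.** *The mass attains its minimum $M_\star$ over the optimal pairs, and the following statements hold.*

1. *$\displaystyle\lim_{K\to\infty}K(V_K-V_\infty)=\tfrac12M_\star^2$.*
2. *Suppose that $M_\star>0$. Let $\tau_K\in\mathcal S_K$ satisfy $V(\tau_K)=V_K+o(1/K)$, and let $\theta_K$ be optimal on $\tau_K$. Along every subsequence with $(\tau_K,\theta_K)\to(S,\theta)$, the limit is an optimal pair of mass $M_\star$, and*
$$\frac1K\sum_{t\in\tau_K}\delta_t\ \rightharpoonup\ \frac{\mathbf 1_S\sqrt\rho}{M_\star}\,dt .$$
3. *If $M_\star=0$, then $V_K-V_\infty=O(K^{-2})$. This case occurs exactly when some optimal pair has $\rho=0$ at every accumulation point of $S$. In particular, it includes finite optimal depth.*

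**Proof.** *Step 1: competitors.* Fix an optimal pair $(S,\theta)$ of mass $M$. Given points $s_1<\dots<s_r$ in $(0,T)$, call the intervals into which they divide $[0,T]$ *cells*, and put

$$\tau=\{0,T\}\cup\{\pi_-(s_i),\pi_+(s_i):1\le i\le r\}\subset S.$$

An open interval of $\tau$ that contains some $s_i$ is a gap of $S$. Every other interval of $\tau$ lies in a cell. Summing over the latter intervals $I=(\alpha,\beta)$, we obtain from (10)

$$
V(\tau)-V_\infty\le\sum_I\big(\Delta_I\,\rho(\alpha)+C|I|^3\big).\tag{15}
$$

*Step 2: the upper bound.* Fix $\gamma>0$. The measure $\mu=(\mathbf 1_S\sqrt\rho+\gamma)\,dt$ has mass $M_\gamma=M+\gamma T$. For $u\in(0,1)$, choose $s_i$ with $\mu([0,s_i])=(i-u)M_\gamma/r$.

Averaged over $u$, the number of $s_i$ outside $S$ equals $r\mu([0,T]\setminus S)/M_\gamma\le r\gamma T/M_\gamma$. For some $u$, the grid $\tau$ therefore has at most $r(1+\gamma T/M_\gamma)+1$ intervals. Each $I$ in (15) satisfies $\mu(I)\le M_\gamma/r$ and $|I|\le M_\gamma/(\gamma r)$.

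We claim that, for large $r$,

$$\Delta_I\,\rho(\alpha)\le\tfrac12\mu(I)^2.$$

If $\rho(\alpha)\le\gamma^2$, this follows from $0\le\Delta_I\le|I|^2/2$ and $\mu(I)\ge\gamma|I|$. Otherwise, for large $r$, we have $\rho\ge\gamma^2-C|I|>C_0|I|$ on $\bar I$. By (13), $I$ contains no gap, so $I\subset S$. Moreover, $\sqrt\rho+\gamma\ge\sqrt{\rho(\alpha)}$ on $I$, and the claim follows.

Now (15) gives $V(\tau)-V_\infty\le M_\gamma^2/(2r)+C_\gamma r^{-2}$. Taking the largest $r$ allowed by the depth budget, we obtain

$$\limsup_{K\to\infty} K(V_K-V_\infty)\le\tfrac12M_\gamma(M_\gamma+\gamma T).$$

We let $\gamma\to0$ and take the infimum over the optimal pairs:

$$
\limsup_{K\to\infty}2K(V_K-V_\infty)\le\inf M(S,\theta)^2.\tag{16}
$$

*Step 3: the lower bound.* Let $\tau_K\in\mathcal S_K$ satisfy $V(\tau_K)\to V_\infty$, with optimal controls $\theta_K$ and densities $\rho_K$. Pass to a subsequence converging to an optimal pair $(S,\theta)$. We may also assume that the measures $\nu_K=K^{-1}\sum_{t\in\tau_K}\delta_t$ converge weakly to a measure $\nu$, whose mass is at most one.

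For $\gamma,\delta>0$, let $\mathcal A_K$ be the family of intervals $I=(\alpha,\beta)$ of $\tau_K$ with $|I|\le\delta$ and $\rho_K(\alpha)\ge\gamma$. Replace all of them by ODE blocks and keep $\theta_K$. The resulting pair has objective at least $V_\infty$. The two-sided form of (10) thus yields

$$
2\big(V(\tau_K)-V_\infty\big)\ge\Big(1-\frac{2C\delta}\gamma\Big)\sum_{I\in\mathcal A_K}\rho_K(\alpha)|I|^2 .\tag{17}
$$

For continuous $\psi\ge0$, Young's inequality gives

$$
K\sum_{I\in\mathcal A_K}\rho_K(\alpha)|I|^2\ge2\sum_{I\in\mathcal A_K}|I|\sqrt{\rho_K(\alpha)}\,\psi(\alpha)-\int\psi^2\,d\nu_K .
$$

For almost every $t\in S$, the interval of $\tau_K$ containing $t$ shrinks to $t$, by Proposition 2. If $\rho(t)>\gamma$, this interval eventually belongs to $\mathcal A_K$. We apply Fatou's lemma, and then let $\delta\to0$ and $\gamma\to0$, in this order. The result is

$$
\liminf 2K\big(V(\tau_K)-V_\infty\big)\ge2\int_S\sqrt\rho\,\psi\,dt-\int\psi^2\,d\nu .\tag{18}
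$$

For $\psi\equiv M(S,\theta)$, the right-hand side is at least $M(S,\theta)^2$. Apply this to optimal grids along a subsequence realizing $\liminf K(V_K-V_\infty)$. Together with (16), it proves the attainment of $M_\star$ and the first statement.

*Step 4: the layer density.* Under the hypotheses of the second statement, the left-hand side of (18) is $M_\star^2$. The constant choice of $\psi$ forces $M(S,\theta)=M_\star$ and $\nu([0,T])=1$. Now take $\psi=M_\star+s\varphi$, with $\varphi$ continuous and $|s|$ small. Then

$$
0\ge2s\Big(\int_S\sqrt\rho\,\varphi\,dt-M_\star\int\varphi\,d\nu\Big)-s^2\int\varphi^2\,d\nu .
$$

The coefficient of $s$ must vanish, which identifies $\nu$.

*Step 5: zero mass.* Theorem 1 gives the stated characterization of $M_\star=0$. Let $M(S,\theta)=0$ and take equidistant $s_i$ in Step 1. If an interval $I$ in (15) is contained in $S$, then $\rho=0$ on it. Otherwise it contains a gap, and (13) with the Lipschitz continuity of $\rho$ gives $\rho(\alpha)\le C|I|$. Thus $V(\tau)-V_\infty\le Cr^{-2}$, while $\tau$ has at most $2r+1$ intervals. $\square$

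**Remark.** In (17), a network is compared with its own refinement. We therefore need no rate for $\theta_K\to\theta$, and degenerate or nonisolated minimizers cause no difficulty.

## 6. Layerwise adaptive algorithm

Theorem 2 provides a benchmark for the loop OPTIMIZE, ESTIMATE, MARK, REFINE of [9]. We consider this loop with exact integration and without a depth budget, and we assume that OPTIMIZE returns a global minimizer of (1).

Write $x^k=x(t_k)$, $p^k=p(t_k)$ and $\theta_k(s)=\theta(t_{k-1}+sh_k)$. After the reconstructions of [9, Section 7] are inserted, the indicator reads

$$
\begin{aligned}
\eta_k={}&h_k\Big|\int_0^1s\,\big(D_1F^*p^k,x^k-x^{k-1}\big)ds\Big|+h_k\Big|\int_0^1(1-s)\big(F,p^k-p^{k-1}\big)ds\Big|\\
&+h_k^2\Big|\int_0^1s(1-s)\big(\lambda\theta_k(s)+D_2F^*p^k,\,v_k-v_{k-1}\big)ds\Big|,
\end{aligned}\tag{19}
$$

where $F$ and its derivatives are evaluated at $(x^{k-1},\theta_k(s))$. By (5), each of the first two terms is $\frac12h_k^2|\rho(t_{k-1})|+O(h_k^3)$. The third is controlled by (8). With $h_{\max}=\max_k h_k$, we get

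$$
\eta_k=h_k^2\big(|\rho(t_{k-1})|+O(h_{\max})\big).\tag{20}
$$

Marked intervals are bisected. *Conservative marking* selects one interval with the largest indicator.

**Theorem 3.** *Let the loop produce grids $\tau_j$ with $K_j$ intervals, and suppose that $h_{\max}\to0$.*

1. *We have $V(\tau_j)\to V([0,T])$. If some neural ODE minimizer has negative density somewhere, then one fixed finite network beats all sufficiently late iterates by a fixed positive amount.*
2. *Suppose that all optimal pairs have $S=[0,T]$ and the same density $\rho$, with $\min\rho>0$. Under conservative marking,*
$$\limsup_{j\to\infty}\frac{V(\tau_j)-V_\infty}{V_{K_j}-V_\infty}\le\frac98 .\tag{21}$$

**Proof.** The first statement follows from Proposition 2 and Theorem 1.

In the second, the discrete densities converge uniformly to $\rho$, by Proposition 2. Put $\mu(I)=\int_I\sqrt\rho\,dt$, and let $m_j$ be the largest $\mu(I)$ among the intervals of $\tau_j$. This sequence is nonincreasing.

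Fix $\gamma>0$. By (20), from some step $j_0$ on, all ratios $\sqrt{\eta(I)}/\mu(I)$ lie between $(1+\gamma)^{-1}$ and $1+\gamma$. We may also assume that each half of $I$ has mass at least $\mu(I)/(2(1+\gamma))$. An interval created at a step $i\ge j_0$ therefore has mass at least $m_i/\Gamma$, where $\Gamma=2(1+\gamma)^3$.

Since $h_{\max}\to0$, all intervals of $\tau_j$ are of this kind for large $j$. Thus $m_j/\Gamma\le\mu(I)\le m_j$. As in the proof of Kantorovich's inequality, we sum $(\mu(I)-m_j)(\mu(I)-m_j/\Gamma)\le0$ and obtain

$$
K_j\sum_I\mu(I)^2\le\Big(1+\frac1\Gamma\Big)M_\star K_jm_j-\frac{(K_jm_j)^2}\Gamma\le\frac{(1+\Gamma)^2}{4\Gamma}M_\star^2 .
$$

Applying (10) to an optimal pair gives $V(\tau_j)-V_\infty\le(\frac12+o(1))\sum_I\mu(I)^2$. Theorem 2 and the limit $\gamma\to0$ prove (21). $\square$

## 7. Examples

We now take the tanh field (4) and put $\varepsilon=1/\lambda$. In this section, constants are independent of small $\varepsilon$.

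### 7.1. Strong regularization

Let $r=(r^i)_{i=1}^m=l'(x_{\rm in})$. From the data alone, define $\theta_0=(W_0,b_0)$ and $\kappa$ by

$$
W_0=-\sum_ir^i(x^i_{\rm in})^\top,\qquad b_0=-\sum_ir^i,\qquad \kappa=\operatorname{trace}(W_0^2W_0^\top)+(b_0,W_0b_0).
$$

For $d=1$ we have $\kappa=W_0(W_0^2+b_0^2)$, so both signs occur on open sets of data. Let $Q(S)$ be the sum of the squared lengths of the gaps of $S$.

**Theorem 4.** *Uniformly in $S\in\mathcal S$,*

$$
\begin{aligned}
V(S)-V([0,T])&=\tfrac12Q(S)\big(\varepsilon^2\kappa+O(\varepsilon^3)\big),\\
V(\{0,T\})-V(S)&=\tfrac12\big(T^2-Q(S)\big)\big(\varepsilon^2\kappa+O(\varepsilon^3)\big).
\end{aligned}\tag{22}
$$

*Let $\kappa\ne0$ and let $\varepsilon$ be sufficiently small. Then $h_{\max}\to0$ under every marking rule that always includes an interval with the largest indicator. Moreover:*

1. *If $\kappa>0$, the neural ODE is the unique optimal architecture, and conservative marking satisfies (21). For a uniform initial grid, the limit superior in (21) is at least $9/8-C\varepsilon$.*
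2. *If $\kappa<0$, a single layer is the unique best architecture and the neural ODE is the unique worst. Every refinement step strictly increases the trained objective.*

**Proof.** Let $\theta$ be optimal on $S$. Comparison with the zero control bounds $\theta$, $x$, $p$ and $q$ independently of $\varepsilon$. By (7) and Proposition 3, $\theta=O(\varepsilon)$. Hence $x=x_{\rm in}+O(\varepsilon)$, $p=r+O(\varepsilon)$ and $q=-\theta_0+O(\varepsilon)$. Applying Proposition 3 to $\theta-\varepsilon\theta_0$ gives

$$
\|\theta-\varepsilon\theta_0\|_{W^{1,\infty}}\le C\varepsilon^2 .\tag{23}
$$

For any control satisfying (23), the blocks of $F$ are $\varepsilon(W_0x^i_{\rm in}+b_0)+O(\varepsilon^2)$, and those of $D_1F$ are $\varepsilon W_0+O(\varepsilon^2)$. Since $\kappa=-\sum_i(r^i,W_0(W_0x^i_{\rm in}+b_0))$, we get $\rho=\varepsilon^2\kappa+O(\varepsilon^3)$.

We return to (11), whose remainder constant does not depend on $\lambda$. Its first term is $\Delta(\varepsilon^2\kappa+O(\varepsilon^3))$. The vector paired with $e$ is $-\theta_0+\theta_0+O(\varepsilon)$, and the remainder is $O(\varepsilon^4\Delta+\varepsilon^2\|e\|_{L^1})$. Thus

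$$
\mathcal J(\tilde S,\tilde\theta)-\mathcal J(S,\theta)=\varepsilon^2\kappa\Delta-\frac1{2\varepsilon}\|\dot e\|_{L^2}^2+O\big(\varepsilon^3\Delta+\varepsilon\|e\|_{L^1}\big).
$$

For an upper bound on $V(\tilde S)-V(S)$, take $\theta$ optimal on $S$ and use (12) with Young's inequality. For a lower bound, take $\theta=\tilde\theta$ optimal on $\tilde S$. Together they give

$$
V(\tilde S)-V(S)=\Delta\big(\varepsilon^2\kappa+O(\varepsilon^3)\big).\tag{24}
$$

The choice $(\alpha,\beta)=(0,T)$ proves the second formula in (22). For the first, remove the gaps of $S$ from $[0,T]$ one by one and use the continuity of $V$. The assertions on best and worst architectures follow from (22), and the assertion on refinement follows from (24).

The first term of (19) is $h_k^2(\frac12\varepsilon^2|\kappa|+O(\varepsilon^3))$. In view of (20), for fixed small $\varepsilon$ the ratio $\eta_k/h_k^2$ lies between two positive constants. Every step therefore bisects an interval of length comparable to $h_{\max}$. Only finitely many bisected intervals can exceed a given length, so $h_{\max}\to0$.

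Let $\kappa>0$. By (7), two neural ODE minimizers satisfy

$$\|\theta-\tilde\theta\|_{H^1}\le\varepsilon\|q-\tilde q\|_{L^2}\le C\varepsilon\|\theta-\tilde\theta\|_{H^1},$$

so they coincide. Hence Theorem 3 applies.

Finally, start from a uniform grid with $K_0$ intervals and put $\delta=2^{-i}T/K_0$ with $i\ge1$. Conservative marking visits the depth $K=3T/(2\delta)$. No step lies strictly between $\delta/2$ and $\delta$. Summing $(h_k-\delta)(h_k-\delta/2)\ge0$ gives $Q(\tau)\ge9T^2/(8K)$. The uniform grid of the same depth has $Q=T^2/K$, so (22) yields the lower bound $9/8-C\varepsilon$. $\square$

**Remark.** For $\kappa>0$, the optimal layer density is uniform up to $O(\varepsilon)$. This is consistent with the nearly uniform grids reported in [9] for the strongest regularization used there.

### 7.2. An infinite cascade of layers

Between these two extremes, one neuron and one sample already produce an architecture with infinitely many pieces. It resembles the accumulation of switching times in Fuller's problem [6].

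**Theorem 5.** *Let $d=m=1$, $l(x)=\frac12(x-y)^2$, $a=200$ and $T=3a$. There is $\varepsilon_0>0$ such that, whenever*

$$0<\varepsilon<\varepsilon_0,\qquad|x_{\rm in}-a\varepsilon|<\varepsilon^2,\qquad|y+1|<\varepsilon,$$

*every optimal architecture contains*

1. *a layer $(\beta_0,\beta_1)$ of length greater than $T/3$,*
2. *infinitely many consecutive layers $(\beta_j,\beta_{j+1})$, $j\ge1$, accumulating at a time $\beta_\infty<T$,*
3. *an ODE block in $(\beta_\infty,T]$ on which $\rho>0$.*

*In particular, $M_\star>0$, and $V_\infty$ is strictly smaller than the value of the neural ODE and of every finite network.*

**Proof.** Let $(S,\theta)$ be an optimal pair, and write $\theta=(\varepsilon^2\omega,b)$. The constants in (23) are uniform over the stated data. Since $\theta_0=(O(\varepsilon),-1+O(\varepsilon))$, we have $\omega=O(1)$ and $b=-\varepsilon+O(\varepsilon^2)$ in $W^{1,\infty}$. Consequently,

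$$
x(t)=\varepsilon(a-t)+O(\varepsilon^2),\qquad p=1+O(\varepsilon),\qquad\rho=\varepsilon^3\omega+O(\varepsilon^4).\tag{25}
$$

*Step 1: the reduced energy.* For any admissible pair with these bounds on $\omega$ and $b$, the expansion of tanh gives

$$
x(T)=x_{\rm in}+\int_0^Tb\,dt+\frac{\varepsilon^3T}3-\varepsilon^3\int_0^T\omega\,(\pi_--a)\,dt+O(\varepsilon^4).
$$

Hence $\mathcal J(S,\theta)=\Psi(b)+\frac12\varepsilon^3E(S,\omega)+O(\varepsilon^4)$, where

$$
\begin{aligned}
\Psi(b)&=\frac12\Big(x_{\rm in}-y+\frac{\varepsilon^3T}3+\int_0^Tb\,dt\Big)^2+\frac1{2\varepsilon}\|b\|_{H^1}^2,\\
E(S,\omega)&=\|\dot\omega\|_{L^2}^2+\|\omega-(\pi_--a)\|_{L^2}^2-\|\pi_--a\|_{L^2}^2 .
\end{aligned}
$$

The minimizer of $\Psi$ over $H^1$ is a constant $b_\varepsilon=-\varepsilon+O(\varepsilon^2)$, which is admissible on every architecture.

We compare with $\tilde S=\{0\}\cup[2a,3a]$ and the bias $b_\varepsilon$. On $\tilde S$, the function $f=\tilde\pi_--a$ equals $-a$ for $t<2a$ and $t-a$ afterwards. Let $\tilde\omega$ be continuous, equal to $f$ outside $[2a,2a+1]$, and affine on that interval. Then

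$$E(\tilde S,\tilde\omega)+\|f\|_{L^2}^2=(2a+1)^2+(a-1)+\tfrac43a^2\le6a^2 .$$

For small $\varepsilon$, the optimality of $(S,\theta)$ therefore implies

$$
\int_0^T\big(\omega-(\pi_--a)\big)^2dt+\int_0^T\big(f^2-(\pi_--a)^2\big)dt\le7a^2 .\tag{26}
$$

Both integrands are nonnegative, since $0\le\pi_-(t)\le t$.

*Step 2: a long layer.* Suppose that $s\in S\cap[a/2,3a/2]$. Then $|\pi_--a|\le5a/8$ on $[s,s+a/8]$, so the second integral in (26) is at least $a^3/16>7a^2$. This is impossible. Hence $S$ has a gap $(\beta_0,\beta_1)$ containing $[a/2,3a/2]$.

An affine function $u$ on an interval of length $h$ satisfies $\|u\|_\infty^2\le4\|u\|_{L^2}^2/h$. By (26), $|\omega-(\beta_0-a)|\le\sqrt{28a}<75$ on this gap. Since $\beta_0-a<-100$, we obtain

$$
\omega\le-25\ \text{ on }[\beta_0,\beta_1],\qquad\text{and so}\qquad\rho(\beta_1)<0 .\tag{27}
$$

*Step 3: a point of positive density.* Suppose that $\omega\le1$ on $[5a/2,3a]$. At points of this interval with $\pi_--a\le a$, the second integrand in (26) is at least $a^2$. At the other points, the first integrand is at least $(a-1)^2$. This contradicts (26), because $\frac a2(a-1)^2>7a^2$.

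Using (27) and the fact that $\omega$ is affine on gaps, we find

$$
t^*\in S\quad\text{with}\quad t^*>\beta_1\quad\text{and}\quad\omega(t^*)>1 .\tag{28}
$$

*Step 4: the junction condition.* Let $(\alpha,\beta)$ be any gap, of length $h$. We have $\dot\theta=O(\varepsilon^2)$, $D_1F=O(\varepsilon^2)$, $D_1^2F=O(\varepsilon^4)$ and

$$x(\beta)-x(\alpha)=hF(x(\beta),\theta(\beta))+O(h^2\varepsilon^2).$$

By Taylor expansion, the left-hand side of (14) is $-h\rho(\beta)+O(h^2\varepsilon^4)$. By (25), the weight component of $g$ is $\varepsilon\big[a-\alpha+\frac13(\omega(\alpha)+2\omega(\beta))+O(\varepsilon)\big]$. Therefore

$$
\rho(\beta)\le-h\varepsilon^3\Big[\frac18\Big(\alpha-a-\frac{\omega(\alpha)+2\omega(\beta)}3\Big)^2-C\varepsilon\Big],\tag{29}
$$

with $C$ independent of $h$. Combining (29) with (25), we see that

$$
\omega(\beta)\le C_1\varepsilon\quad\text{at the right endpoint of every gap.}\tag{30}
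$$

*Step 5: the cascade.* Suppose that consecutive gaps up to $(\beta_{j-1},\beta_j)$ have been found and that $\rho(\beta_j)<0$. By (27), this holds for $j=1$. By (30), $\omega\le C_1\varepsilon<1$ on $[\beta_1,\beta_j]$, so $\beta_j<t^*\le T$. By Theorem 1, $\beta_j$ is isolated in $S$. It is therefore the left endpoint of another gap $(\beta_j,\beta_{j+1})$.

Both endpoints of this gap satisfy (30), and $\beta_j-a\ge a/2$. The bracket in (29) is thus at least $\frac18(a/2-C_1\varepsilon)^2-C\varepsilon$, which is positive for small $\varepsilon$, uniformly in $j$. Hence $\rho(\beta_{j+1})<0$, and the construction never terminates. Its limit satisfies $\beta_\infty\le t^*$ and $\omega(\beta_\infty)\le C_1\varepsilon$, so $\beta_\infty<t^*$.

By (28) and (30), $t^*$ is not the right endpoint of a gap. It is therefore an accumulation point of $S$, and $\rho(t^*)>0$ by (25). Theorem 1 provides the ODE block. Every optimal pair thus has positive mass, and $M_\star>0$ because the minimum is attained. $\square$

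## 8. Conclusion and outlook

When the layers of (1) are placed optimally, the infinite-depth limit is a control problem on a free time scale. The density $\rho$ restricts where that time scale can be continuous. It also gives the exact coefficient of $1/K$ in the cost of finite depth and, when this coefficient is positive, the optimal distribution of layers. The neural ODE can be the best architecture, the worst one, or inferior to a mixed architecture with infinitely many layers.

Three questions remain open. (i) Proposition 4 suggests inserting layers where $\rho>0$ and merging them where $\rho<0$. We have not shown that such a method reaches $V_\infty$, and the architecture problem is nonconvex. (ii) Our results concern the regularized training objective, and the effect of optimal placement on the test error is not known. (iii) The cascade in Theorem 5 is driven by the right-hand side of (14), which comes from the piecewise affine controls. Other control discretizations may have different junction structures.
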